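\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xls}{x_{\mathrm{LS}}}
\DeclareMathOperator{\tr}{tr}

\title{A memory threshold for federated least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much memory a server needs in order to beat Monte Carlo averaging on an inconsistent linear system held by $M$ stateless clients that participate at random. Suppose the server keeps $s$ bits between rounds and receives $T\ge M$ client visits. If $Ts=o(M^2)$ and no small group of clients dominates the residual's effect on the solution, then no algorithm improves on the Monte Carlo error, even in the leading constant. This holds with unlimited local computation, and although each client may have been seen almost $M/s$ times. Conversely, $s$ extra bits suffice to compute an exact gradient from $O(M^2/s+M\log M)$ visits, which gives linear convergence. As a corollary, on isotropic systems the relaxed randomized Kaczmarz method is asymptotically optimal among all algorithms below the threshold. The lower bound extends to every statistic with bounded differences, including minimizers of strongly convex finite sums.
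\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we study how accurately a least squares problem can be solved when its equations arrive at random and the solver has little memory. Let $A\in\R^{m\times n}$ have full column rank, and let $\xls$ minimize $\|Ax-b\|$. The rows are divided among $M$ clients, and client $i$ holds the block $(A_i,b_i)$.

The randomized Kaczmarz method (RK) converges linearly on consistent systems \cite{SV}, but on inconsistent ones it only reaches a horizon around $\xls$ \cite{Needell}. Jeong, Needell and Wu \cite{JNW} introduced a federated version, FedRK, and observed the same behavior. The column operations that remove the horizon in \cite{ZF} are unavailable to federated clients, so they suggest two other remedies. One is to append random columns to $A$, which enlarges the vector kept by the server. The other, left open, is the Monte Carlo averaging of Epperly, Goldshlager and Webber \cite{EGW}, whose squared error decays like $1/T$ after $T$ samples.

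These suggestions raise a question: how much extra state does the server need to do better than averaging? Statistics alone gives no obstruction, because after about $M\log M$ visits the server has seen the entire system. The difficulty is that it has seen different clients different numbers of times. We answer the question under two assumptions.

\begin{assumption}\label{as1}
There are $R\ge1$ rounds. The participating sets $S^{(1)},\dots,S^{(R)}$ are independent, uniformly random subsets of $[M]=\{1,\dots,M\}$ of size $N$, where $1\le N\le M/2$.
\end{assumption}

\begin{assumption}\label{as2}
Clients keep no state, and the server keeps $s\ge1$ bits between rounds. The state after round $t$ is an arbitrary function of $t$, the previous state, and the identities and data of the clients in $S^{(t)}$. The output is a function of the last state. Random numbers that are independent of the data and of the sets $S^{(t)}$ may be read at no cost.
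\end{assumption}

\noindent We call such a method an \emph{$s$-bit algorithm}. Nothing is restricted within a round. The class contains FedRK in finite precision, with any numbers of local and global iterations, appended columns, momentum or averaging. Throughout, we write
\[
T=RN,\qquad \lambda=\frac{T}{M-N},\qquad u=\frac{(1+\lambda)\,s}{M}.
\]
Thus $\lambda$ is roughly the number of visits per client, and $u$ is of order $Ts/M^2$ when $T\ge M$.

Our lower bound applies to every matrix and every pattern of errors. Only their signs are random.

\begin{theorem}\label{thm:ls}
Fix $A$, a point $x_0$ and vectors $w_1,\dots,w_M$, all known to the algorithm. Let $b_i=A_ix_0\pm w_i$ with independent uniform signs. Put
\[
g_i=(A^TA)^{-1/2}A_i^Tw_i,\qquad V_\nu=\sum_{i:\,\|g_i\|\le\nu}\|g_i\|^2 .
\]
There is an absolute constant $C$ such that, for every $\nu>0$, the output $\hat x$ of every $s$-bit algorithm satisfies
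\[
\E\|A(\hat x-\xls)\|^2\ \ge\ \frac{V_\nu-Cu^{1/4}M\nu^2}{1+\lambda}.
\]
On the other hand, a Monte Carlo estimator that keeps one running sum in $\R^n$ has error exactly $V_\infty/(1+\lambda)$.
\end{theorem}

\noindent When the norms $\|g_i\|$ are comparable and $u\to0$, the ratio of the two bounds tends to one. The lower bound is a special case of the following statement, which makes no reference to linear systems.

\begin{theorem}\label{thm:gen}
Let client $i$ hold $y_i$, where $y$ is uniform on $[K]^M$. Suppose that changing one coordinate of $y$ changes $\theta(y)\in\R^d$ by at most $\nu$ in norm, and put
\[
V=\sum_{i=1}^M\E\big\|\E[\theta\mid y_i]-\E\theta\big\|^2 .
\]
There is a constant $C$, depending only on $K$, such that the output $\hat\theta$ of every $s$-bit algorithm satisfies
\[
\E\|\hat\theta-\theta(y)\|^2\ \ge\ \frac{V-Cu^{1/4}M\nu^2}{1+\lambda}.
\]
\end{theorem}

To pass the barrier, the server must count each client exactly once. Algorithm~\ref{alg} admits the clients in order and remembers the set $P$ of admitted clients that it has not yet heard from. It admits a new client only if the total age $\Phi=\sum_{i\in P}(j+1-i)$ stays at most $k^2$, where $j$ is the last client admitted.

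\begin{algorithm}[ht]
\caption{One exact sweep at the point $x$, with integer parameter $k\ge1$}\label{alg}
\begin{algorithmic}
\State $j\gets0$, $P\gets\emptyset$, $g\gets0$
\While{$j<M$ or $P\ne\emptyset$}
  \While{$j<M$ and $\Phi+|P|+1\le k^2$}
    \State $j\gets j+1$, $P\gets P\cup\{j\}$
  \EndWhile
  \State Run one round, with participating set $S$
  \State $g\gets g+\sum_{i\in S\cap P}A_i^T(A_ix-b_i)$, $P\gets P\setminus S$
\EndWhile
\State \Return $g$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
Besides $x$ and $g$, Algorithm~\ref{alg} stores at most $3k+\lceil\log_2(M+1)\rceil$ bits. It returns $g=A^T(Ax-b)$ after an expected number of client visits that is at most
\[
3M^2/k+M(\log M+2).
\]
If $A$ has condition number $\kappa$, then each sweep followed by the update $x\gets x-g/\|A\|^2$ multiplies $\|A(x-\xls)\|$ by at most $1-\kappa^{-2}$.
\end{theorem}

\noindent For classical row sampling, the two sides fit together as follows.

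\begin{corollary}\label{cor}
Let each client hold one row, so that $M=m$, and let $N=1$. Suppose the rows $a_i$ have unit norm, $A^TA=(m/n)I$, and $b$ is uniform on $\{\pm1\}^m$. Let $T\ge m$ and $s\ge Cn\log T$ for a large absolute constant $C$.
\begin{enumerate}
\item[(i)] If $Ts/m^2\to0$, the least value of $\E\|A(\hat x-\xls)\|^2$ over all $s$-bit algorithms is
\[
(1+o(1))\,\frac{nm}{m+T}.
\]
It is attained, to this order, by RK started at $0$ with relaxation parameters $\alpha_t=n/(m+t)$.
\item[(ii)] With $s$ bits, one can find $\xls$ up to rounding from $O(m^2/s+m\log m)$ samples in expectation.
\end{enumerate}
\end{corollary}

\noindent Hence, for $s\le m/\log m$, the Monte Carlo rate persists until $T$ is of order $m^2/s$, and no longer. With $O(n)$ words of memory this is nearly $m/n$ epochs. In contrast, a single pass through the rows in order solves the same problem exactly.

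We briefly compare with earlier work. The lower bound in \cite{EGW} counts the entries of $b$ that are read and lets the number of rows tend to infinity. It says nothing once all entries have been seen. Arjevani, Daniely, Jegelka and Lin \cite{ADJL} study a barrier at $M^2$ samples for finite sums when the indices of the summands are hidden; here the indices are visible. Variance reduction escapes the rate $1/T$ by using a table with an entry for each summand \cite{SAGA}, full passes \cite{SVRG}, or stateful clients \cite{SCAFFOLD}. The memory lower bounds of \cite{SSV,OAI} concern fresh samples from an essentially noiseless model.

The closest results are in the random-query model of Raz and Zhan \cite{RZ}, which is the case $N=1$ with one bit per client. They proved $T(s+\log M)=\Omega(M^2)$ for computing parity or majority with zero error. Dinur \cite{Dinur} extended this to bounded error, up to logarithmic factors. These results concern exact answers. For estimating a mean to accuracy $\varepsilon$, duplicating the inputs of a majority instance yields only $T=\tilde\Omega(\varepsilon^{-2}/s)$. Theorem~\ref{thm:gen} gives $T+M\ge(1-o(1))\varepsilon^{-2}$ for mean squared error $\varepsilon^2$ whenever $u\to0$.

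\subsection{Contribution}

First, we show that Monte Carlo averaging is optimal, with its exact constant, in the whole range $Ts=o(M^2)$ and with no structural assumption on the algorithm. Second, we give an algorithm that locates the threshold up to a constant factor when $s\le M/\log M$. Third, we apply the bound to the appended columns of \cite{JNW} and to convex finite sums.

\subsection{Organization}

Section~\ref{sec:main} contains the proofs. We first prove Theorem~\ref{thm:tech}, a communication bound for players who see overlapping random parts of the data, and then deduce the statements above. Section~\ref{sec:ex} works out examples, and Section~\ref{sec:disc} lists limitations and open questions.

\section{Main Results}\label{sec:main}

\subsection{Notation}

The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $K$ and may change from line to line. Logarithms are natural, and $I(\cdot\,;\cdot\mid\cdot)$ is mutual information. For distributions $P,P'$ on a finite set and any event $E$, we use the standard bounds
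\begin{equation}\label{eq:kl}
\mathrm{KL}(P\|P')\ge2\big(P(E)-P'(E)\big)^2,\qquad
\mathrm{KL}(P\|P')\ge\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2 .
\end{equation}
The first is Pinsker's inequality.

In the setting of Theorem~\ref{thm:gen}, put $v_i(a)=\E[\theta\mid y_i=a]-\E\theta$, and abbreviate $v_i(y_i)$ to $v_i$. Then
\[
\sum_{a\in[K]}v_i(a)=0,\qquad\|v_i(a)\|\le\nu,\qquad V=\sum_i\E\|v_i\|^2\le M\nu^2 .
\]
The value $0$ stands for an unseen client. For $z\in\{0,1,\dots,K\}^M$, we write $z^i$ for $z$ with coordinate $i$ set to $0$, and $z^{ij}$ when both $i$ and $j$ are set to $0$.

\subsection{A technical theorem}

Consider $W$ players and a number $0<h\le2/3$. Let $\sigma_{t,i}$, for $t\in[W]$ and $i\in[M]$, be independent Bernoulli$(h)$ variables that are independent of $y$. Player $t$ sees $(\sigma_{t,i}y_i)_{i\in[M]}$. The players write public messages in order. Each message depends on the player's view, the earlier messages and private randomness. The transcript $\Pi$ takes at most $2^B$ values, where $B\ge1$.

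\begin{theorem}\label{thm:tech}
Let $\theta,\nu,V$ be as in Theorem~\ref{thm:gen}, and put $\Lambda=Wh/(1-h)$. Every function $\hat\theta$ of $\Pi$ satisfies
\[
\E\|\hat\theta-\theta\|^2\ \ge\ \frac{V-C\nu^2\sqrt{MB/h}}{1+\Lambda}.
\]
\end{theorem}

\emph{Roadmap of the proof for Theorem~\ref{thm:tech}:}
As in the van Trees inequality \cite{GL}, we construct a random vector $\Xi$ with $\E\langle\theta-\hat\theta,\Xi\rangle\approx V$ and $\E\|\Xi\|^2\lesssim(1+\Lambda)V$. Its $i$th term is $v_i$ times a truncated likelihood ratio, which compares the real run with a run in which client $i$ never appears. In that run the transcript is independent of $y_i$, and this gives the first estimate. The idea that dependence on an input costs information about whether it was sampled is also behind \cite{Dinur}.

The main difficulty is that $\E\|\Xi\|^2$ has about $M^2$ cross terms. We add a positive semidefinite form that cancels each of them to first order. What remains is bounded by a pairwise mutual information (Lemma~\ref{lem:two}), and revealing the attendance of a few clients makes the sum of these small (Lemma~\ref{lem:pin}).

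\medskip
Put $\eta=\sqrt{B/(hM)}$, so that the error term in the theorem is $C\nu^2\eta M$. Since $V\le M\nu^2$, we may assume $\eta\le1/4$, which forces $M\ge16$. Let $\xi_i=(\sigma_{t,i})_{t\in[W]}$ be the attendance record of client $i$. The first lemma is a version of the pinning argument of \cite{Montanari,RT}.

\begin{lemma}\label{lem:pin}
There is a set $J\subseteq[M]$ with $|J|\le\eta M$ such that
$I_i=I(\xi_i;y,\Pi,\xi_J)$ and $I_{ij}=I(\xi_i;\xi_j\mid y,\Pi,\xi_J)$ satisfy
\[
\sum_{i\notin J}I_i\le2B,\qquad\sum_{i,j\notin J,\ i\ne j}I_{ij}\le\frac{4B}{\eta}.
\]
\end{lemma}

\begin{proof}
Let $f(k)$ be the average of $I_i$ over all $J$ of size $k$ and all $i\notin J$. The $\xi_i$ are independent of each other and of $y$. The chain rule, applied in a random order, therefore gives
\[
\sum_{k=0}^{M-1}f(k)=I(\xi;y,\Pi)=I(\xi;\Pi\mid y)\le B .
\]
Also by the chain rule, $f(k+1)-f(k)$ is the average of $I_{ij}$ over all $J$ of size $k$ and all distinct $i,j\notin J$. Hence $f$ is nondecreasing, and so $(M-k)f(k)\le B$.

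Take $\ell=\lceil\eta M\rceil\le M/2$. Then $f(\ell)\le2B/M$, so some $k<\ell$ has $f(k+1)-f(k)\le2B/(M\ell)$. For a random $J$ of this size, the two sums have expectations at most $B$ and $2B/\eta$. Divide each sum by its bound, and choose $J$ for which the two ratios add up to at most $2$.
\end{proof}

Fix this $J$. From now on, $i$ and $j$ lie outside $J$. Let player $t$ append the bits $\sigma_{t,l}$, $l\in J$, to its message, and call the extended transcript $\omega=(\omega_1,\dots,\omega_W)$. For $z\in\{0,\dots,K\}^M$, let $q_t(z)$ be the probability that player $t$ writes $\omega_t$ after reading $\omega_{<t}$ and seeing $(\sigma_{t,l}z_l)_l$. This probability includes the average over $\sigma_t$. Put $Q_t=q_1\cdots q_t$, $Q_0=1$ and $Q=Q_W$; the dependence on $\omega$ is suppressed.

Then $q_t$ depends only on $\omega_{\le t}$, its sum over $\omega_t$ is $1$, and $\Pp(y,\omega)=K^{-M}Q(y)$. Since $\sigma_{t,i}=0$ has probability $1-h$, we have
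\begin{equation}\label{eq:dom}
q_t(z)\ge(1-h)\,q_t(z^i)\ge q_t(z^i)/3 .
\end{equation}
By Bayes' rule, the vectors $\sigma_1,\dots,\sigma_W$ are independent given $(y,\omega)$. The conditional law of $\sigma_t$ depends only on $(y,\omega_{\le t})$, and
\begin{equation}\label{eq:bayes}
\Pp(\sigma_{t,i}=0\mid y,\omega)=(1-h)\frac{q_t(y^i)}{q_t(y)},\qquad
\Pp(\sigma_{t,i}=\sigma_{t,j}=0\mid y,\omega)=(1-h)^2\frac{q_t(y^{ij})}{q_t(y)} .
\end{equation}

When $Q(y)>0$, define
\[
\rho_{t,i}=\frac{q_t(y^i)}{q_t(y)},\qquad L_{t,i}=\frac{Q_t(y^i)}{Q_t(y)},\qquad L_i=L_{W,i},\qquad\mu_i(y)=\max_{t\le W}|\log L_{t,i}|\in[0,\infty].
\]
If $Q(y^i)>0$, then by \eqref{eq:dom} $Q$ is positive at all $K$ points $y'\in[K]^M$ that agree with $y$ off coordinate $i$. In that case we set
\[
\chi_i=\Big(1-\sum_{y'}\mu_i(y')\Big)_+ ,
\]
and otherwise we set $\chi_i=0$. The truncated likelihood ratio is $\psi_i=L_i\chi_i$. Its key property is that
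\begin{equation}\label{eq:sym}
Q(y)\,\psi_i=Q(y^i)\,\chi_i\quad\text{does not depend on }y_i .
\end{equation}
Both sides are zero when $Q(y)=0$.

Finally, for indices with $\psi_i\psi_j\ne0$, including $i=j$, put
\[
G_{ij}=\sum_{t=1}^W\frac{\operatorname{Cov}(\sigma_{t,i},\sigma_{t,j}\mid y,\omega)}{\Pp(\sigma_{t,i}=0\mid y,\omega)\,\Pp(\sigma_{t,j}=0\mid y,\omega)},
\]
and put $G_{ij}=0$ otherwise. The matrix $G$ is a sum of rescaled covariance matrices, so it is positive semidefinite.

\begin{lemma}\label{lem:one}
We have $0\le\psi_i\le1$ and $\E[L_i\mid y]=1$. Moreover,
\[
\E[L_i-\psi_i]\le C\sqrt{I_i},\qquad\E\big[\psi_i^2\,|G_{ii}-\Lambda|\big]\le C\sqrt{WI_i}.
\]
\end{lemma}

\begin{proof}
We drop the index $i$ from $\rho,L,\mu,\chi,\psi$. If $\psi\ne0$, then $\mu<1$ and $\psi\le e^{\mu}(1-\mu)\le1$.

By \eqref{eq:dom}, we have $\rho_t\le3$ and $\E[\rho_t\mid y,\omega_{<t}]=1$. So, given $y$, the process $L_t$ is a martingale with $L_0=1$. The bits $\sigma_{1,i},\dots,\sigma_{W,i}$ are independent both before and after conditioning on $(y,\omega)$. Hence $I_i=\sum_tI(\sigma_{t,i};y,\omega)$, and Pinsker's inequality with \eqref{eq:bayes} gives
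\begin{equation}\label{eq:rho}
\sum_t\E(\rho_t-1)^2\le\tfrac92I_i .
\end{equation}

Let $\tau$ be the first time that $L_t>2$, or $W$ if there is none. Then $L_\tau\le6$, and $\E(L_\tau-1)^2\le18I_i$ by \eqref{eq:rho}. By Doob's inequality, $Z=\max_{t\le\tau}|L_t-1|$ satisfies $\E Z\le C\sqrt{I_i}$. If $Z\le1/2$, then $\tau=W$ and $\mu\le2Z$. Thus $\min(1,\mu)\le2Z$ always, and optional stopping gives
\[
\E[L_W\min(1,\mu)]\le2\,\E[L_\tau Z]\le C\sqrt{I_i}.
\]
Weighting by $L_W$ produces the law $K^{-M}Q(y^i)$, under which $y_i$ is uniform and independent of $\omega$ and the other coordinates. On its support, $1-\chi\le\sum_{y'}\min(1,\mu(y'))$. Therefore
\[
\E[L_W(1-\chi)]\le K\,\E[L_W\min(1,\mu)]\le C\sqrt{I_i}.
\]

If $\psi\ne0$, then every $\rho_t\ge e^{-2}$, and by \eqref{eq:bayes},
\[
|G_{ii}-\Lambda|=\Big|\sum_t\frac{1-\rho_t}{(1-h)\rho_t}\Big|\le3e^2\sum_t|\rho_t-1| .
\]
The last claim follows from \eqref{eq:rho} and the Cauchy--Schwarz inequality.
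\end{proof}

\begin{lemma}\label{lem:two}
For $i\ne j$,
\[
\Big|\E\big[\langle v_i,v_j\rangle\,\psi_i\psi_j\,(1+G_{ij})\big]\Big|\le C\nu^2\,W I_{ij}.
\]
\end{lemma}

\begin{proof}
Fix all coordinates of $y$ other than $i$ and $j$. Write $q_t(a,b)$ and $Q_t(a,b)$ for the values when coordinate $i$ is $a$ and coordinate $j$ is $b$. The letters $a,b,a',b'$ range over $[K]$. By construction, $\chi_i=\chi_i(b)$ and $\chi_j=\chi_j(a)$.

Let $\iota_t(a,b)$ be the mutual information between $\sigma_{t,i}$ and $\sigma_{t,j}$ under the conditional law of $\sigma_t$, with $\iota_t(a,b)=0$ if $Q_t(a,b)=0$. Put
\begin{align*}
\mathcal I&=\sum_t\sum_{\omega_{\le t}}\sum_{a,b}Q_t(a,b)\,\iota_t(a,b)=\sum_\omega\sum_{a,b}Q(a,b)\sum_t\iota_t(a,b),\\
X(\omega)&=\sum_{a,b}Q(a,b)\,\langle v_i(a),v_j(b)\rangle\,\psi_i\psi_j\,(1+G_{ij}).
\end{align*}
By conditional independence over $t$, the average of $\mathcal I$ over the fixed coordinates is $K^2I_{ij}$. So it suffices to prove $\sum_\omega|X(\omega)|\le C\nu^2W\mathcal I$.

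\emph{Step 1: the interaction of the two clients.}
If $q_t(0,0)>0$, then all the values of $q_t$ below are positive by \eqref{eq:dom}, and we set
\[
c_t(a,b)=\frac{q_t(0,0)\,q_t(a,b)}{q_t(0,b)\,q_t(a,0)}-1 .
\]
Otherwise we set $c_t(a,b)=-1$. By \eqref{eq:bayes}, $G_{ij}=\sum_tc_t(a,b)$ wherever $\psi_i\psi_j\ne0$. Define
\[
\gamma_t=\min\Big(1,\max_{a,b}|c_t(a,b)|\Big),\qquad\Gamma_t=\gamma_1+\dots+\gamma_t .
\]
If $\Gamma_t<1/2$, then $Q_t(0,0)>0$ and
\begin{equation}\label{eq:fact}
Q_t(a,b)=e^{\phi_t(a,b)}\,\frac{Q_t(a,0)\,Q_t(0,b)}{Q_t(0,0)},\qquad
\phi_t=\sum_{r\le t}\log(1+c_r),\qquad|\phi_t|\le2\Gamma_t\le1 .
\end{equation}

Call $(a,b)$ \emph{$t$-regular} if $Q_t(0,b)$ and $Q_t(a,0)$ are positive and, for all $r\le t$ and all $a',b'$,
\[
\Big|\log\frac{Q_r(0,b)}{Q_r(a',b)}\Big|\le1,\qquad\Big|\log\frac{Q_r(a,0)}{Q_r(a,b')}\Big|\le1 .
\]
This property depends only on $\omega_{\le t}$, and it implies regularity at earlier times. For a $t$-regular pair, both $q_t(0,b)$ and $q_t(a,0)$ are at least $e^{-2}q_t(a,b)$. If $\psi_i\psi_j\ne0$ at $(a,b)$, then $(a,b)$ is $W$-regular.

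\emph{Step 2: interaction costs information.}
We claim that if $(a,b)$ is $t$-regular and $\Gamma_{t-1}<1/2$, then
\begin{equation}\label{eq:step}
Q_t(a,b)\,\gamma_t^2\le C\sum_{a',b'}Q_t(a',b')\,\iota_t(a',b').
\end{equation}
For any pair with $Q_t(a',b')>0$, put $p_t(a',b')=q_t(0,b')q_t(a',0)/q_t(a',b')$. Apply the second bound in \eqref{eq:kl} and keep only the outcome $\sigma_{t,i}=\sigma_{t,j}=0$. By \eqref{eq:bayes}, this gives
\begin{equation}\label{eq:hell}
q_t(a',b')\,\iota_t(a',b')\ge\tfrac19\Big(\sqrt{q_t(0,0)}-\sqrt{p_t(a',b')}\Big)^2 .
\end{equation}
Regularity gives $p_t(a,b)\ge e^{-4}q_t(a,b)$. If $q_t(0,0)\le p_t(a,b)/4$, then \eqref{eq:hell} shows that $\iota_t(a,b)\ge e^{-4}/36$, and \eqref{eq:step} holds because $\gamma_t\le1$.

Otherwise $q_t(0,0)\ge e^{-4}q_t(a,b)/4>0$, and $Q_t$ is positive at every pair. Choose $(a',b')$ to maximize $|c_t|$. We have $p_t=q_t(0,0)/(1+c_t)$, and $|1-(1+c)^{-1/2}|\ge\min(1,|c|)/4$ for $c>-1$. So \eqref{eq:hell} gives
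\[
q_t(a',b')\,\iota_t(a',b')\ge q_t(0,0)\,\gamma_t^2/144\ge q_t(a,b)\,\gamma_t^2/C .
\]
Moreover, \eqref{eq:fact} at time $t-1$ and regularity give
\[
Q_{t-1}(a',b')\,Q_{t-1}(a,b)\ge e^{-4}\,Q_{t-1}(a',b)\,Q_{t-1}(a,b')\ge e^{-8}\,Q_{t-1}(a,b)^2 .
\]
The last two displays prove \eqref{eq:step}.

Put $\bar\Gamma=\min(\Gamma_W,1/2)$. Then $\bar\Gamma\le\sum_t\gamma_t\one\{\Gamma_{t-1}<1/2\}$. Apply the Cauchy--Schwarz inequality, and in the $t$th term sum out $\omega_{>t}$. For each $(a,b)$, we obtain
\begin{multline}\label{eq:sum}
\sum_\omega Q(a,b)\,\one\{(a,b)\text{ is $W$-regular}\}\,\bar\Gamma^2\\
\le W\sum_t\sum_{\omega_{\le t}}Q_t(a,b)\,\gamma_t^2\,\one\{(a,b)\text{ is $t$-regular},\ \Gamma_{t-1}<\tfrac12\}\le CW\mathcal I .
\end{multline}

\emph{Step 3: first-order cancellation.}
By \eqref{eq:sum} and the definition of $\mathcal I$, it remains to show that
\begin{equation}\label{eq:point}
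|X(\omega)|\le C\nu^2\sum_{(a,b)\ W\text{-regular}}Q(a,b)\Big(\bar\Gamma^2+W\sum_t\iota_t(a,b)\Big).
\end{equation}
If no pair is $W$-regular, then $X=0$. So assume that some pair is.

Suppose first that $\Gamma_W\ge1/2$. Wherever $\psi_i\psi_j\ne0$, the conditional probabilities of $\sigma_{t,i}=0$ and of $\sigma_{t,j}=0$ are at least $e^{-2}/3$. Pinsker's inequality then gives $c_t^2\le C\iota_t$, so
\[
|1+G_{ij}|\le2+G_{ij}^2\le8\bar\Gamma^2+CW\sum_t\iota_t .
\]
Since $\psi_i\psi_j\le1$, this proves \eqref{eq:point}.

Now suppose that $\bar\Gamma=\Gamma_W<1/2$. For every $(a,b)$, \eqref{eq:fact} gives
\[
Q(a,b)\,\psi_i\psi_j\,(1+G_{ij})=Q(0,0)\,\chi_i(b)\,\chi_j(a)\,\frac{1+\sum_tc_t(a,b)}{\prod_t(1+c_t(a,b))}.
\]
The numerator and denominator differ by at most $e^{\bar\Gamma}-1-\bar\Gamma\le\bar\Gamma^2$, and the denominator is at least $1-\bar\Gamma\ge1/2$. So the fraction is $1+O(\bar\Gamma^2)$, and
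\[
X=Q(0,0)\Big[\Big\langle\sum_a\chi_j(a)v_i(a),\ \sum_b\chi_i(b)v_j(b)\Big\rangle+O(\nu^2\bar\Gamma^2)\Big].
\]
By \eqref{eq:fact}, the value of $\log L_{t,i}$ at $(a,b)$ is $\log\big(Q_t(0,0)/Q_t(a,0)\big)-\phi_t(a,b)$. Changing $b$ changes it by at most $4\bar\Gamma$, and hence changes $\chi_i(b)$ by at most $4K\bar\Gamma$. Because $\sum_bv_j(b)=0$, the second vector in the inner product has norm $O(\nu\bar\Gamma)$. By symmetry, so does the first. Thus $|X|\le C\nu^2Q(0,0)\bar\Gamma^2$. Finally, \eqref{eq:fact} gives $Q(0,0)\le e^3Q(a,b)$ for any $W$-regular pair. This proves \eqref{eq:point}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tech}]
Put
\[
\Xi=\sum_{i\notin J}\psi_iv_i,\qquad V'=\sum_{i\notin J}\E\|v_i\|^2\ge V-\nu^2\eta M .
\]
Let $y_{-i}$ denote the coordinates other than $i$, and let $\theta_i=\theta-\E[\theta\mid y_{-i}]$. Then $\|\theta_i\|\le\nu$ and $\E\langle\theta_i,v_i\rangle=\E\|v_i\|^2$.

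By \eqref{eq:sym} and $\sum_av_i(a)=0$, the vector $\psi_iv_i$ is orthogonal in $L^2$ to every function of $(y_{-i},\omega)$. One such function is $\theta-\hat\theta-\theta_i$. With Lemma~\ref{lem:one}, this gives
\[
\E\langle\theta-\hat\theta,\psi_iv_i\rangle=\E[\psi_i\langle\theta_i,v_i\rangle]
\ge\E[L_i\langle\theta_i,v_i\rangle]-\nu^2\,\E[L_i-\psi_i]
\ge\E\|v_i\|^2-C\nu^2\sqrt{I_i}.
\]
By Lemma~\ref{lem:pin}, $\sum_i\sqrt{I_i}\le\sqrt{2MB}\le2\eta M$. Therefore
\begin{equation}\label{eq:first}
\E\langle\theta-\hat\theta,\Xi\rangle\ge V'-C\nu^2\eta M .
\end{equation}

Both $G$ and the Gram matrix of the vectors $\psi_iv_i$ are positive semidefinite, so
\[
\|\Xi\|^2\le\sum_{i,j\notin J}\langle v_i,v_j\rangle\,\psi_i\psi_j\,(1+G_{ij}).
\]
Use Lemma~\ref{lem:one} on the diagonal and Lemma~\ref{lem:two} off it. Together with Lemma~\ref{lem:pin}, $W\le\Lambda/h$ and $B=h\eta^2M$, this yields
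\begin{equation}\label{eq:second}
\E\|\Xi\|^2\le(1+\Lambda)V'+C\nu^2\Big(\sqrt{WMB}+\frac{WB}{\eta}\Big)\le(1+\Lambda)\big(V'+C\nu^2\eta M\big).
\end{equation}
Now insert \eqref{eq:first} and \eqref{eq:second} into the inequality
\[
\E\|\theta-\hat\theta\|^2\ge\frac{2\,\E\langle\theta-\hat\theta,\Xi\rangle}{1+\Lambda}-\frac{\E\|\Xi\|^2}{(1+\Lambda)^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:ls}, \ref{thm:gen}, \ref{thm:sweep} and Corollary~\ref{cor}}

\emph{Roadmap of the proof for Theorem~\ref{thm:gen}:}
We cut the run into blocks of rounds. One player simulates each block and publishes the server's state. Short blocks contain few repeated clients, so that $\Lambda\approx\lambda$. Long blocks keep the transcript short. Blocks of about $u^{1/4}M$ visits balance the two errors.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By fixing its random numbers, we may assume that the algorithm is deterministic. We may also project its output onto the convex hull of the range of $\theta$. This does not increase the error, and it bounds the error by $M\nu$.

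Put $\delta=u^{1/4}\ge M^{-1/4}$. We may assume $\delta\le1/4$, since otherwise the claim is trivial for $C\ge4$. Set
\[
r=\lceil\delta M/N\rceil,\qquad W=\lceil R/r\rceil,\qquad p=rN/M,\qquad h=(1+\delta)p .
\]
If $r=1$, then $\delta\le p=N/M\le1/2$ and $Wp/(1-p)=\lambda$. If $r>1$, then $\delta\le p\le2\delta$ and $Wp\le\lambda+2\delta$. In both cases,
\begin{equation}\label{eq:par}
\delta\le h\le\tfrac23,\qquad1+\Lambda\le(1+C\delta)(1+\lambda),\qquad W\le(1+\lambda)/\delta\le M .
\end{equation}

Player $t$ simulates the $t$th block of at most $r$ rounds. Suppose it sees at least $rN$ clients. It draws $r$ independent uniform $N$-subsets of $[M]$, and maps their union into the set of clients it sees by a uniformly random injection. Given its size, that set is uniformly distributed. The map is therefore a uniformly random injection into $[M]$, and the images are again independent uniform $N$-subsets. The player runs the algorithm on these subsets, starting from the state written by the previous player, and writes the new state. If it sees fewer than $rN$ clients, it writes an arbitrary state, and we say that the simulation fails.

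Failure depends only on the numbers of clients seen. Given no failure, the pair $(y,\hat\theta)$ has the same law as in the real run. By the Chernoff bound, failure has probability at most $We^{-\delta^3M/3}\le Me^{-M^{1/4}/3}$. Its contribution to the mean squared error is thus at most
\[
M^3\nu^2e^{-M^{1/4}/3}\le C\nu^2M^{-1/4}\le\frac{C\delta M\nu^2}{1+\lambda}.
\]
The transcript has $B=Ws\le uM/\delta$ bits, so $\sqrt{MB/h}\le M\sqrt u/\delta=\delta M$. Theorem~\ref{thm:tech}, \eqref{eq:par} and $V\le M\nu^2$ now give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $y_i$ be the signs, and put
\[
\theta=(A^TA)^{1/2}(\xls-x_0)=\sum_iy_ig_i,\qquad\hat\theta=(A^TA)^{1/2}(\hat x-x_0).
\]
Then $\|A(\hat x-\xls)\|=\|\hat\theta-\theta\|$. Condition on the signs of the clients with $\|g_i\|>\nu$, and build them into the algorithm and into $\theta$. The resulting statistic has differences at most $2\nu$, and its value of $V$ is $V_\nu$. Theorem~\ref{thm:gen} with $K=2$ gives the lower bound.

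For the upper bound, let $N_i\sim\mathrm{Bin}(R,N/M)$ be the number of visits of client $i$, and let $c=\E N_1/\E N_1^2$. Take
\[
\hat x=x_0+c\,(A^TA)^{-1}\sum_{t=1}^R\sum_{i\in S^{(t)}}A_i^T(b_i-A_ix_0).
\]
Then $\hat\theta-\theta=\sum_i(cN_i-1)y_ig_i$. Its mean square is $V_\infty\operatorname{Var}(N_1)/\E N_1^2=V_\infty/(1+\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Each client enters $P$ once and contributes to $g$ when it leaves, so the output is correct. Given $j$, the set $P$ is determined by its ages $j+1-i$. These are distinct positive integers with sum $\Phi\le k^2$. The number of such sets is at most
\[
e^k\prod_{l\ge1}(1+e^{-l/k})\le e^{2k}\le2^{3k},
\]
which proves the memory bound.

Distinctness of the ages also gives $|P|\le\sqrt2\,k$. An admission raises $\Phi$ by the new value of $|P|$, so the total increase of $\Phi$ is at most $\sqrt2\,kM$. If a round starts with $j<M$, then $\Phi+|P|\ge k^2$. Since $|P|\le\Phi$, this implies $\Phi\ge k^2/2$, and the round lowers $\Phi$ by at least $Nk^2/(2M)$ in conditional expectation. The expected number of such rounds is therefore at most $2\sqrt2\,M^2/(Nk)$.

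Once $j=M$, the set $P$ is still nonempty after $t$ more rounds with probability at most $\min(1,Me^{-tN/M})$. The sum of these bounds over $t\ge0$ is at most $(M/N)(\log M+2)$. Multiplying the two counts by $N$ gives the bound on visits. The last claim holds because the eigenvalues of $I-A^TA/\|A\|^2$ lie in $[0,1-\kappa^{-2}]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:ls} with $x_0=0$, $w_i=1$ and $\nu^2=\|g_i\|^2=n/m$. It gives the lower bound $n(1-Cu^{1/4})/(1+\lambda)=(1-o(1))nm/(m+T)$.

The matching estimate is a standard calculation; see \cite{MM} for related schedules. Relaxed RK samples a row $i$ and sets $x^{(t+1)}=x^{(t)}+\alpha_t(b_i-\langle a_i,x^{(t)}\rangle)a_i$. Put $D_t=\E\|A(x^{(t)}-\xls)\|^2$. Then $D_0=n$ and $\E\|Ax^{(t)}-b\|^2=D_t+m-n$. Expanding the square gives
\[
D_{t+1}=\Big(1-\frac{2\alpha_t}{n}\Big)D_t+\frac{\alpha_t^2}{n}(D_t+m-n).
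\]
Write $l=m+t$. If $D_t\le nm/l$, then $D_t\le n$, and so $D_{t+1}\le nm(l-1)/l^2\le nm/(l+1)$. By induction, $D_T\le nm/(m+T)$.

Each step is nonexpansive, and the iterates have norm $O(T)$. Rounding the coordinates to multiples of $T^{-4}$ therefore uses $O(n\log T)$ bits and changes $Ax^{(T)}$ by at most $T^{-5/2}$. This proves (i).

For (ii), note that $\xls=(n/m)A^Tb$. Run Algorithm~\ref{alg} once at $x=0$ with $k=\lfloor s/6\rfloor$, rounding $g$ in the same way.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Gaussian least squares}

The least squares experiment of \cite{JNW} takes the entries of $A$ and $b$ to be independent standard Gaussians, with $m/M$ rows per client. For such data, every $s$-bit algorithm satisfies
\begin{equation}\label{eq:gauss}
\E\|A(\hat x-\xls)\|^2\ge(1-Cu^{1/8})\,\frac{n}{1+\lambda}.
\end{equation}
To see this, write $b_i=\pm w_i$ with $w$ Gaussian, and condition on $A$ and $w$. We have $\|g_i\|^2=w_i^TH_iw_i$, where $H_i$ is the $i$th diagonal block of $A(A^TA)^{-1}A^T$. This matrix is a uniformly random projection of rank $n$, so its diagonal entries have mean $n/m$ and second moment $n(n+2)/(m(m+2))$. Hence
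\[
\E\|g_i\|^2=n/M,\qquad\E\|g_i\|^4\le3\,\E(\tr H_i)^2\le9(n/M)^2 .
\]
The choice $\nu^2=u^{-1/8}n/M$ gives $\E V_\nu\ge n(1-9u^{1/8})$, and Theorem~\ref{thm:ls} yields \eqref{eq:gauss}.

\subsection{Noisy columns}

FedRK with $k$ appended columns and tail averaging keeps $O(n+k)$ numbers. With $\beta$ bits per number, Theorem~\ref{thm:ls} and \eqref{eq:gauss} apply with $s=O((n+k)\beta)$. So under partial participation, no choice of random columns, local iterations or step sizes improves on Monte Carlo averaging while $(T+M)(n+k)\beta=o(M^2)$.

Gaussian columns also introduce an error of their own. Let $F\in\R^{m\times k}$ be standard Gaussian with $k\le m-n-2$, and let $(x_F,z)$ minimize $\|Ax+Fz-b\|$. Let $F_1$ and $F_2$ be the components of $F$ in the range of $A$ and in its orthogonal complement. Then $z=F_2^\dagger(b-A\xls)$ and $A(x_F-\xls)=-F_1z$. Rotational invariance and the identity $\E\tr(F_2^TF_2)^{-1}=k/(m-n-k-1)$ give
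\[
\E\|A(x_F-\xls)\|^2=\frac{nk\,\|b-A\xls\|^2}{(m-n)(m-n-k-1)} .
\]
In the setting of Corollary~\ref{cor} with $n+k\ll m$, this is the Monte Carlo error at $T\approx m^2/k$. Thus the augmented problem stops being accurate at about the time when $k$ extra bits, used as in Algorithm~\ref{alg}, would give the exact solution.

\subsection{Convex finite sums}

Fix twice continuously differentiable, strongly convex functions $f_1,\dots,f_K$ on $\R^n$. Let client $i$ hold $f_{y_i}$, and let $\theta(y)$ minimize $\sum_if_{y_i}$. Let $x^*$ minimize $\sum_af_a$, and put
\[
H=\frac1K\sum_a\nabla^2f_a(x^*),\qquad\Sigma=\frac1K\sum_a\nabla f_a(x^*)\nabla f_a(x^*)^T .
\]
By the implicit function theorem, $\theta$ is a $C^1$ function of the empirical distribution of $y$ on the closed simplex. Hence $\nu=O(1/M)$, and the law of large numbers gives $Mv_i(a)\to-H^{-1}\nabla f_a(x^*)$. For $N=1$ and $(T+M)s=o(M^2)$, Theorem~\ref{thm:gen} therefore gives
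\[
\E\|\hat\theta-\theta\|^2\ge\frac{\tr(H^{-1}\Sigma H^{-1})-o(1)}{T+M}.
\]
The numerator is the asymptotic variance of averaged stochastic gradient descent on fresh samples \cite{PJ}. So when $T\gg M$, any variance reduction that improves this constant under sampling with replacement needs $\Omega(M^2/T)$ bits.

\section{Discussion}\label{sec:disc}

We showed that, under random participation, a server must use memory of order $M^2/T$ to gain on Monte Carlo averaging, and that memory of this order suffices once $T\gtrsim M\log M$. The result concerns problems with more clients than bits of memory, such as tall systems sampled by rows. It does not constrain the small, full-participation least squares experiment in \cite{JNW}. Both assumptions are needed: if the server may choose whom to contact, or if each client may keep one bit, then repeated visits are easy to discard.

Three questions remain open. We have not identified the constant in the threshold $Ts\asymp M^2$, and we do not expect the exponent $1/4$ to be optimal. We also do not know whether, beyond the threshold, the linear rate of Theorem~\ref{thm:sweep} can be matched by a lower bound in its dependence on $M$ and $s$ at every accuracy. Finally, it would be interesting to treat participation that is correlated across rounds.

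\end{document}
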